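# Optimal Local Improvement for Balanced Submodular Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to improve a given bipartition of $n$ objects under the ratio cut criterion of a symmetric submodular function. Known cut improvement methods guarantee progress when some move brings the criterion below a fraction $\alpha$ of its value, where $\alpha$ is the overlap between the old and new partitions. For moves of at most $k$ objects and any $0<\theta<1$, we raise this threshold to $\alpha+\theta(1-\alpha)$ in deterministic time $(1-\theta^2)^{-O(k)}n^{O(1)}$. We prove that $(1-\theta^2)^{-\Omega(k)}$ function evaluations are necessary. For criteria that come from a bipartite object-feature graph, we obtain $\theta=\Omega(1/\sqrt{\log 2k})$ in polynomial time, however large $n$ is.

## 1 Introduction

Many clustering tasks ask for a split of a finite set into two parts that share little. Submodular functions express a wide range of such costs, from the edges cut in a graph to the features common to two groups of objects. The cheapest split often just detaches an outlier, so the cost is usually divided by a measure of balance. The resulting problem is NP-hard, and it is natural to start from an available clustering and try to improve it. Narasimhan and Bilmes [1], building on Patkar and Narayanan [2], showed that the principal partition supplies improving moves for any symmetric submodular cost. They wanted a converse, saying that an improving move is found whenever one exists. They proved a partial one, in which the available gain must exceed a threshold.

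In this paper we determine how much of the converse can be had, and at what price. We give an algorithm that closes any prescribed fraction of the gap between the best known threshold and the full converse, together with a lower bound that matches its exponent up to a constant factor. One consequence concerns a clustering that differs from an optimal one in $k$ objects, of arbitrary weights. From it we compute an $O(\sqrt{1+k/\log n})$-approximation in deterministic polynomial time, which is the best possible order. For the bipartite adjacency criterion of [1], a randomized algorithm achieves $O(\sqrt{\log 2k})$.

## 2 Preliminaries and Prior Work

Let $V$ be a set of $n\ge2$ objects with positive weights $w_i$. Write $w(X)=\sum_{i\in X}w_i$ and $\bar X=V\setminus X$. The cost $\Gamma_c$ is a symmetric submodular function with $\Gamma_c(\emptyset)=0$, and is therefore nonnegative. It is given by an oracle, and running times count evaluations and arithmetic operations.

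The standard example is the connectivity function $\Gamma_c(X)=\Gamma(X)+\Gamma(\bar X)-\Gamma(V)$ of a normalized increasing submodular function $\Gamma$. In the *Bipartite Adjacency* criterion, each feature $f\in F$ has a weight $w_F(f)>0$ and a nonempty set $\mathrm{ne}(f)\subseteq V$ of neighbors. Here $\Gamma_c(X)$ is the weight of the features with neighbors in both $X$ and $\bar X$. Graph cuts are the case of two neighbors per feature.

Let $g(X)=w(X)w(\bar X)$. For nontrivial $X$ (that is, $X\neq\emptyset,V$), the two balanced criteria are

$$\mathsf{ratioCut}(X)=\frac{\Gamma_c(X)}{g(X)},\qquad \mathsf{normCut}(X)=\frac{\Gamma_c(X)}{\min(w(X),w(\bar X))}.$$

The second lies between $w(V)/2$ and $w(V)$ times the first.

Fix the current bipartition $(V_1,V_2)$. A nontrivial set $X$ is a *$k$-move* if $|X\triangle V_1|\le k$, so objects may travel in both directions. Its *overlap* is

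$$\alpha(X)=\left|\frac{w(X\cap V_1)}{w(X)}-\frac{w(\bar X\cap V_1)}{w(\bar X)}\right|\in[0,1].$$

We call a nontrivial set $S$ a *$(k,\theta)$-improvement* if

$$\big[\alpha(X)+\theta(1-\alpha(X))\big]\cdot\mathsf{ratioCut}(S)\le\mathsf{ratioCut}(X)\quad\text{for every $k$-move }X.\tag{1}$$

Taking $X=V_1$ shows that $S$ is no worse than $V_1$. It is strictly better whenever $\mathsf{ratioCut}(X)/\mathsf{ratioCut}(V_1)$ is below the bracketed *threshold* for some $k$-move $X$. Thus $\theta=1$ is the full converse. As in permissive local search [3], $S$ need not itself be a $k$-move.

For $X=V_1\setminus U$ the overlap is $w(V_2)/w(V_2\cup U)$, which is the parameter $\alpha$ of [1]. Proposition 3 of [1] shows that $\mathsf{normCut}(X)\le\alpha^2\,\mathsf{normCut}(V_1)$ implies $\mathsf{ratioCut}(X)\le\alpha\,\mathsf{ratioCut}(V_1)$, and $\alpha$ is the threshold of the principal partition. Lang and Rao [4] also used one-directional moves, and Andersen and Lang [5] allowed both directions. Veldt, Benson and Kleinberg [6, Theorem 5.2] proved the corresponding overlap bound for the product denominator in hypergraphs. Chen, Orecchia and Tani [7] extended cut improvement to submodular hypergraphs. In our notation, this line of work gives $\theta=0$.

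Other algorithms ignore the current partition. Svitkina and Fleischer [8] gave a randomized $O(\sqrt{n/\log n})$-approximation for submodular costs, with a matching lower bound. Abboud and Schwartz [9] observed that objects of weight zero need not be counted in $n$. For graphs and hypergraphs the best ratio is $O(\sqrt{\log n})$ [10; 11], and [12] gives ratios in terms of the number of edges cut. The table compares these guarantees with ours, whose form resembles the curvature bounds of [13].

| Method | Time | Threshold for $k$-moves |
|---|---|---|
| Cut improvement | polynomial | $\alpha$ |
| Better of cut improvement and [8] | randomized polynomial | $\max\{\alpha,\Omega(\sqrt{\log n/n})\}$ |
| Same with [11], bipartite adjacency | randomized polynomial | $\max\{\alpha,\Omega(1/\sqrt{\log n})\}$ |
| Exhaustive search | $n^{k+O(1)}$ | $1$ |
| **Proposition 4** | $(1-\theta^2)^{-O(k)}n^{O(1)}$ | $\alpha+\theta(1-\alpha)$ |
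| **Corollary 5** | polynomial | $\alpha+(1-\alpha)/(7\sqrt{1+k/\log_2 n})$ |
| **Proposition 8**, bipartite adjacency | randomized polynomial | $\alpha+\Omega((1-\alpha)/\sqrt{\log 2k})$ |

## 3 Local Search and Rankings

Our strategy is to replace the denominator $g$ by modular lower bounds, each of which gives a tractable problem. We then build a short list of such bounds that contains a good one for every $k$-move.

A *ranking* is a nonconstant map $r:V\to\mathbb R$. Put $y_r(i)=w_i\sum_j w_j\,\mathrm{sgn}(r_i-r_j)$. Pairs inside $X$ cancel, so

$$y_r(X)=\sum_{i\in X}y_r(i)=\sum_{i\in X,\,j\notin X}w_iw_j\,\mathrm{sgn}(r_i-r_j)\le g(X).\tag{2}$$

Let $S_r$ minimize $\Gamma_c(S)/y_r(S)$ over the sets with $y_r(S)>0$. The next fact is the common core of [5], where $r$ is the indicator of $V_1$, and [8], where $r$ is the indicator of a random set.

**Proposition 1.** *The set $S_r$ is nontrivial and can be computed in deterministic polynomial time. For every $X\subseteq V$, we have $y_r(X)\cdot\mathsf{ratioCut}(S_r)\le\Gamma_c(X)$.*

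*Proof.* The objects of highest rank form a set with $y_r>0$, while $y_r(\emptyset)=y_r(V)=0$. So $S_r$ exists and is nontrivial. The ratio of a nonnegative submodular function to a modular function can be minimized, over the sets with positive denominator, by $O(n^2)$ submodular minimizations [14]. If $y_r(X)>0$, then (2) gives
$$\mathsf{ratioCut}(S_r)\le\Gamma_c(S_r)/y_r(S_r)\le\Gamma_c(X)/y_r(X).$$
If $y_r(X)\le0$, the inequality is trivial. □

For a fixed $k$-move $X$, let $M=X\triangle V_1$ and

$$p=w(V_1\setminus X),\quad p'=w(V_1\cap X),\quad q=w(V_2\cap X),\quad q'=w(V_2\setminus X),$$
$$D=|p'q'-pq|,\qquad I=pp'+qq'.$$

Expanding the definitions gives $D=\alpha(X)g(X)$ and $g(X)-D=I+2\min(pq,p'q')$. Since $2\min(pq,p'q')\le2\sqrt{pp'qq'}\le I$, we have

$$I\le g(X)-D\le 2I.\tag{3}$$

By Proposition 1, the set $S_r$ satisfies the inequality in (1) for $X$ as soon as

$$y_r(X)\ge D+\theta\,(g(X)-D).\tag{4}$$

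Ranking one current part above the other already collects $D$. By (3), what remains is comparable to $I$, the weight of the separated pairs *inside* the parts. We therefore subdivide the parts. A set $Z\subseteq V$ *generates* the rankings $V\to\{1,2,3,4\}$ that are constant on each of $V_1\setminus Z$, $V_1\cap Z$, $V_2\cap Z$ and $V_2\setminus Z$. There are at most $4^4$ of them.

We use two standard sample spaces, both of size $n^{O(1)}$ and constructible in polynomial time. The first is a family $\mathcal H_t$ of maps $V\to\{1,\dots,t\}$ under which any two objects collide with probability at most $1/t$ [15]. (For $t\ge n$, one injection suffices.) The second is a family $\Xi\subseteq\{\pm1\}^V$ of unbiased four-wise independent signs [16]. Our first construction combines them as in the sketch of [17], and its analysis uses the fourth moment method [18].

**Proposition 2.** *For every integer $t\ge1$, we can list rankings in time $2^tn^{O(1)}$ so that, for every $k$ and every $k$-move $X$, one of them satisfies (4) with $\theta=1/(7\sqrt{1+k/t})$.*

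*Proof.* For each $h\in\mathcal H_t$, $\xi\in\Xi$ and $s\in\{\pm1\}^t$, put $\sigma_i=\xi_is_{h(i)}$ and list the rankings generated by $Z=\{i:\sigma_i=1\}$.

Fix $X$. For $c\in\{1,2\}$ and $i\in V_c$, let
$$z_i=\begin{cases}w_i\,w(V_c\setminus X)&\text{if }i\in X,\\-w_i\,w(V_c\cap X)&\text{if }i\notin X.\end{cases}$$
Then $\sum_{i\in M}|z_i|=I$. Rank one of $V_1,V_2$ entirely above the other, in the order for which the pairs between them contribute $D$ to (2). Within each part, rank $Z$ above the rest. A pair $i\in X$, $j\notin X$ inside a part then contributes $w_iw_j(\sigma_i-\sigma_j)/2$. Hence
$$y_r(X)=D+\tfrac12\sum_i\sigma_iz_i.$$
For the best $s$, the last sum equals $\sum_{b=1}^t|Y_b|$, where $Y_b=\sum_{h(i)=b}\xi_iz_i$.

Now choose $h$ and $\xi$ independently at random. Four-wise independence gives $\mathbb E_\xi Y_b^4\le3(\mathbb E_\xi Y_b^2)^2$. Hölder's inequality gives $\mathbb E_\xi Y_b^2\le(\mathbb E_\xi|Y_b|)^{2/3}(\mathbb E_\xi Y_b^4)^{1/3}$. Together they yield $\mathbb E_\xi|Y_b|\ge(\mathbb E_\xi Y_b^2/3)^{1/2}$.

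For $i\in M$, let $N_i=|\{j\in M:h(j)=h(i)\}|$, so that $\mathbb E N_i\le1+k/t$. Then
$$\begin{aligned}
\mathbb E\sum_b|Y_b|&\ge\frac1{\sqrt3}\,\mathbb E_h\sum_b\Big(\sum_{h(i)=b}z_i^2\Big)^{1/2}\\
&\ge\frac1{\sqrt3}\,\mathbb E_h\sum_{i\in M}\frac{|z_i|}{\sqrt{N_i}}&&[\text{by Cauchy–Schwarz}]\\
&\ge\frac{I}{\sqrt{3(1+k/t)}}&&[\text{by Jensen's inequality}].
\end{aligned}$$
Some pair $(h,\xi)$ attains at least the expectation. The claim follows from $I\ge(g(X)-D)/2$ and $4\sqrt3<7$. □

This construction does not reach $\theta$ near $1$. For that range we enclose all the moved objects in a set that contains little else, in the spirit of color coding [19].

**Proposition 3.** *For every $k\ge1$ and $0<\varepsilon<1$, we can list rankings in time $(9/\varepsilon)^kn^{O(1)}$ so that, for every $k$-move $X$, one of them satisfies (4) with $\theta=1-\varepsilon$.*

*Proof.* Let $t=k\lceil2/\varepsilon\rceil\le3k/\varepsilon$. For each $h\in\mathcal H_t$ and each $J\subseteq\{1,\dots,t\}$ with $|J|\le k$, list the rankings generated by $Z=h^{-1}(J)$. There are at most $(et/k)^k\le(9/\varepsilon)^k$ sets $J$.

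Fix $X$, choose $h$ at random, and take $J=h(M)$. Then $Z\supseteq M$, and every other object lies in $Z$ with probability at most $k/t\le\varepsilon/2$. Writing $u_c=w((Z\setminus M)\cap V_c)$, we get
$$\mathbb E u_1\le\varepsilon p'/2,\qquad\mathbb E u_2\le\varepsilon q'/2.\tag{5}$$

Rank $V_1\setminus Z\subseteq X$ highest and $V_2\setminus Z\subseteq\bar X$ lowest. Every separated pair with an end outside $Z$ then contributes its full weight to (2). The separated pairs inside $V_1\cap Z$ or inside $V_2\cap Z$ are tied, and they have total weight $pu_1+qu_2$. The pairs between these two cells have weight $pq$ in one direction and $u_1u_2$ in the other. The better order of the two middle cells therefore gives
$$y_r(X)=g(X)-pu_1-qu_2-2\min(pq,u_1u_2)\ge g(X)-2(pu_1+qu_2),$$
because $2\min(pq,u_1u_2)\le2\sqrt{pu_1\cdot qu_2}\le pu_1+qu_2$. By (5) and (3), some $h$ gives
$$y_r(X)\ge g(X)-\varepsilon I\ge D+(1-\varepsilon)(g(X)-D).\qquad\square$$

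The two constructions together cover every $\theta$.

**Proposition 4 (Main result).** *For every symmetric submodular $\Gamma_c$ with $\Gamma_c(\emptyset)=0$, every bipartition, every $k\ge1$ and every $0<\theta<1$, a $(k,\theta)$-improvement can be computed deterministically in time $(1-\theta^2)^{-O(k)}n^{O(1)}$. The implied constants are absolute.*

*Proof.* We compute $S_r$ for each ranking in a list and return the set of smallest ratio cut. It suffices that every $k$-move satisfies (4) for some listed ranking.

If $\theta\le1/10$, use Proposition 2 with $t=\lceil100\theta^2k\rceil$. Then $1+k/t\le1/(50\theta^2)$, so (4) holds. Moreover $2^t\le2e^{70\theta^2k}\le2(1-\theta^2)^{-70k}$.

If $\theta>1/10$, use Proposition 3 with $\varepsilon=1-\theta$. Here $9/\varepsilon\le18/(1-\theta^2)\le(1-\theta^2)^{-301}$. □

In particular, for moves of $O(\log n)$ objects, polynomial time brings us within any fixed relative error of the full converse. The same lists also handle larger moves and the normalized cut.

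**Corollary 5.** *(a) In deterministic polynomial time we can find one set $S$ that is a $(k,\theta_k)$-improvement for every $k$, where $\theta_k=1/(7\sqrt{1+k/\log_2n})$. Hence every $k$-move $X$ satisfies*
$$\mathsf{ratioCut}(S)\le7\sqrt{1+k/\log_2n}\cdot\mathsf{ratioCut}(X),$$
*and the same holds for $\mathsf{normCut}$ with $14$ in place of $7$.*

*(b) For $0<\varepsilon<1$, in time $(9/\varepsilon)^kn^{O(1)}$ we can find $S$ with $\mathsf{normCut}(S)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathsf{normCut}(X)$ for every $k$-move $X$.*

*Proof.* For (a), use Proposition 2 with $t=\lceil\log_2n\rceil$ and return the best $S_r$. The threshold in (1) is at least $\theta_k$, and passing to $\mathsf{normCut}$ loses a factor of at most $2$.

For (b), use the list of Proposition 3 and return the $S_r$ of smallest normalized cut. By (5), some listed $Z\supseteq M$ has $u_1/w(X)+u_2/w(\bar X)\le\varepsilon$. Let $r$ be the two-level ranking with $A=V_1\triangle Z$ on top. Then
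$$y_r(X)=(w(X)-u_1)(w(\bar X)-u_2)-u_1u_2\ge(1-\varepsilon)g(X).$$
Let $W=\max(w(A),w(\bar A))$. Since $w(A)=w(X)-u_1+u_2$, we have $W\le(1+\varepsilon)\max(w(X),w(\bar X))$. Every set $S$ satisfies
$$y_r(S)\le w(S\cap A)\,w(\bar S\cap\bar A)\le W\min(w(S),w(\bar S)).$$
Therefore $\mathsf{normCut}(S_r)\le W\,\Gamma_c(S_r)/y_r(S_r)\le W\,\Gamma_c(X)/y_r(X)$, which gives the claim. □

Every bipartition has a side that is an $\lfloor n/2\rfloor$-move. So from any starting point, part (a) attains the order of approximation in [8] for these criteria, and does so without randomness. We next show that the tradeoff in Proposition 4 cannot be improved beyond the constant in the exponent. This holds for every overlap, and even for the one-directional moves of [1].

**Proposition 6.** *Let $k\ge1$, $0<\alpha<1$, $0<\theta<1$ and $n-1\ge2k/(1-\theta)$. There are weights and a bipartition of $n$ objects with the following property. Suppose a randomized algorithm makes at most $Q$ evaluations of a connectivity function $\Gamma_c$. Suppose it strictly improves the ratio cut with probability at least $1/2$ whenever some $k$-move $X\subset V_1$ of overlap $\alpha$ has*
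$$\mathsf{ratioCut}(X)<[\alpha+\theta(1-\alpha)]\cdot\mathsf{ratioCut}(V_1).$$
*Then $Q+1\ge\frac18(1-\theta^2)^{-k/48}$.*

*Proof.* See Appendix. □

For $4k\le n-1$ this has three consequences.

- Applying it with $\min(\theta,1/2)$ shows that polynomially many evaluations can achieve only $\theta=O(\sqrt{\log n/k})$.
- An algorithm that comes within a factor $K\ge1$ of every $k$-move meets the hypothesis with $\alpha=\theta=1/(2K)$. So the approximation factor in Corollary 5(a) has the optimal order.
- Taking $\theta=1/2$ and $k=\lfloor(n-1)/4\rfloor$ shows that the full converse sought in [1] requires exponentially many evaluations.

## 4 Computing Moves for the Bipartite Adjacency Criterion

Proposition 6 concerns costs given by an oracle. When the object-feature graph is available, with rational weights, we can do much better. We use a semidefinite program in which pairs between $V_1$ and $V_2$ are represented by a linear term, which can be rounded without loss. Only the pairs inside the parts suffer a rounding loss, and that loss depends only on $k$.

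A *negative type distance* is a function $d(i,j)=\|v_i-v_j\|^2$, for Euclidean vectors $v_i$, that satisfies the triangle inequality. Put
$$L=\lceil\sqrt{2\ln2k}\,\rceil,\qquad\rho=25\cdot10^{10}L.$$
We need a local form of the theorem of Arora, Rao and Vazirani [10]. Up to constants, the existence of the function below also follows from the local growth theorem of Chang, Naor and Ren [20]. We include a direct algorithmic proof.

**Proposition 7.** *Let $d$ be a negative type distance on a finite set $N$, let $o\in N$, and let $\mu$ be a probability distribution on $C\subseteq N$. Suppose each $i\in C$ with $d(i,o)>0$ has at most $2k$ points of $C$ within distance $d(i,o)/2$. Then in expected polynomial time we can find $\varphi:N\to\mathbb R$ with $|\varphi_i-\varphi_j|\le d(i,j)$ for all $i,j\in N$, and*
$$\mathbb E_{i,j\sim\mu}|\varphi_i-\varphi_j|\ge\frac1\rho\,\mathbb E_{i,j\sim\mu}\,d(i,j).$$

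*Proof.* See Appendix. □

The size constraint in the next proof is a spreading constraint as in [21], applied to the moved objects. Combining a potential with a distance is an idea from directed sparsest cut [22].

**Proposition 8.** *For the Bipartite Adjacency criterion and every $k\le n$, a $(k,\theta)$-improvement with $\theta=1/(4\rho)=\Omega(1/\sqrt{\log2k})$ can be computed in expected time polynomial in the input size.*

*Proof.* Add two points $o_1,o_2$. The variables are a negative type distance $d$ on $V\cup\{o_1,o_2\}$, reals $x_i$ for $i\in V$, and reals $\ell_f$ for $f\in F$. Write $G_c=\sum_{\{i,j\}\subseteq V_c}w_iw_j\,d(i,j)$. We minimize $\sum_fw_F(f)\ell_f$ subject to

$$2\ell_f\ge x_i+x_{i'}-x_j-x_{j'}+d(i,i')+d(j,j')\qquad(f\in F;\ i,i',j,j'\in\mathrm{ne}(f)),\tag{6}$$

$$\sum_{j\in V_c}\big[d(i,o_c)+d(j,o_c)-d(i,j)\big]\le2k\,d(i,o_c)\qquad(c\in\{1,2\};\ i\in V_c),\tag{7}$$

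$$\sum_{i\in V_1,\,j\in V_2}w_iw_j(x_i-x_j)+\frac{G_1+G_2}{2\rho}=1.\tag{8}$$

Indices in (6) may coincide. This is a semidefinite program of polynomial size, and we denote its value by $\lambda$. As usual, we describe the computation in exact arithmetic. Both sides of (1) are rationals of polynomial bit length, so polynomially many bits of precision suffice.

*Bounding $\lambda$.* Let $X$ be a $k$-move. Let $d(i,j)$ be $1$ if $X\cup\{o_1\}$ separates $i$ from $j$, and $0$ otherwise. Let $x$ be the indicator of $X$ or of $\bar X$, whichever makes the first sum in (8) equal to $D$. Let $\ell_f$ indicate whether $X$ splits $\mathrm{ne}(f)$.

The right side of (6) is then $2\max(x_i,x_{i'})-2\min(x_j,x_{j'})$, so (6) holds. A summand in (7) equals $2$ if both $i$ and $j$ are moved, and $0$ otherwise, so (7) holds. Also $G_1+G_2=I$. Dividing all variables by $D+I/(2\rho)$, which is positive by (3), gives a feasible solution. By (3) again,
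$$\lambda\le\frac{\Gamma_c(X)}{D+I/(2\rho)}\le\frac{\Gamma_c(X)}{D+\theta(g(X)-D)}.$$
Any nontrivial $S$ with $\mathsf{ratioCut}(S)\le\lambda$ therefore satisfies (1).

*Rounding.* Take an optimal solution, and choose $c$ with $G_c\ge(G_1+G_2)/2$. By the triangle inequality, each summand in (7) is nonnegative and is at least $2d(i,o_c)-2d(i,j)$. It is thus at least $d(i,o_c)$ when $d(i,j)\le d(i,o_c)/2$. So Proposition 7 applies with $C=V_c$, $o=o_c$ and $\mu$ proportional to $w$. It yields a 1-Lipschitz function $\varphi$ with
$$\sum_{\{i,j\}\subseteq V_c}w_iw_j|\varphi_i-\varphi_j|\ge\frac{G_1+G_2}{2\rho}.\tag{9}$$

Put $\psi^\pm=(x\pm\varphi)/2$ and $S^\pm_\tau=\{i\in V:\psi^\pm_i>\tau\}$. For $i,i',j,j'\in\mathrm{ne}(f)$, constraint (6) gives
$$(\psi^+_i-\psi^+_j)+(\psi^-_{i'}-\psi^-_{j'})=\tfrac12\big[x_i+x_{i'}-x_j-x_{j'}+(\varphi_i-\varphi_{i'})+(\varphi_{j'}-\varphi_j)\big]\le\ell_f.$$
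So the two intervals of levels at which $S^+_\tau$ and $S^-_\tau$ split $\mathrm{ne}(f)$ have total length at most $\ell_f$. Hence
$$\int\big[\Gamma_c(S^+_\tau)+\Gamma_c(S^-_\tau)\big]\,d\tau\le\lambda.$$
On the other hand, the identity $|a+b|+|a-b|=2\max(|a|,|b|)$ gives
$$\int\big[g(S^+_\tau)+g(S^-_\tau)\big]\,d\tau=\sum_{\{i,j\}\subseteq V}w_iw_j\max(|x_i-x_j|,|\varphi_i-\varphi_j|)\ge1.$$
For the last step, use $x$ on the pairs between $V_1$ and $V_2$, use $\varphi$ on the pairs inside $V_c$, and apply (8) and (9).

Trivial sets contribute to neither integral. So one of the at most $2n$ nontrivial level sets has ratio cut at most $\lambda$, and we return the best of them. □

Running the algorithm for each $k$ and keeping the best output gives the guarantee for all $k$ at once. With $k=\lfloor n/2\rfloor$, a $(k,\theta)$-improvement is a global $1/\theta$-approximation. A larger order of $\theta$ as a function of $k$ would therefore improve on [10], even for graphs.

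## 5 Reclustering Words in Language Models

In the application of [1], the objects are words and the features are the words that follow them. Suppose the corpus changes, and an optimal bipartition for the new corpus differs from the stored one in $k$ words. A few frequent words can carry much of the weight, so the overlap $\alpha$ can be close to zero even when $k$ is small. The earlier guarantee of $1/\alpha$ then says little.

Proposition 8 returns a bipartition within a factor $O(\sqrt{\log2k})$ of the new optimum. It does not need to know $k$, and the factor does not depend on the word frequencies or the vocabulary size. If $k=O(\log n)$, Proposition 4 and Corollary 5(b) come within any fixed factor above $1$ in polynomial time. These are worst-case guarantees. We have not optimized the constants or run experiments.

## Appendix

*Proof of Proposition 6.* We hide a random set inside truncated rank functions, following the method of [8]. We sum over all truncation levels, so that every bipartition has the same ratio cut before the set is hidden.

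Let $V_1$ consist of $m=n-1$ objects of weight $1$. Let $V_2=\{v\}$, where $v$ has weight $b=\alpha k/(1-\alpha)$. Given normalized increasing submodular functions $R_1,\dots,R_{m-1}$ on $V_1$, define
$$\Gamma(X)=\sum_{\tau=1}^{m-1}R_\tau(X\cap V_1)+b\,\big|\{i\in V_1:\{i,v\}\cap X\neq\emptyset\}\big|.$$
This function is normalized, increasing and submodular. For $Y\subseteq V_1$, its connectivity function is $\Gamma_c(Y)=b|Y|+H(Y)$, where
$$H(Y)=\sum_\tau\big[R_\tau(Y)+R_\tau(V_1\setminus Y)-R_\tau(V_1)\big].$$

In the *base instance*, $R_\tau(Y)=\min(\tau,|Y|)$. Then
$$H(Y)=\sum_\tau\min(\tau,\,m-\tau,\,|Y|,\,m-|Y|)=|Y|(m-|Y|).$$
So $\Gamma_c=g$, and every bipartition has ratio cut $1$.

In the *planted instance*, $U$ is a uniformly random $k$-subset of $V_1$, and
$$R_\tau(Y)=\min\big\{\tau,\ \min(\beta_\tau,|Y\cap U|)+\min(\beta'_\tau,|Y\setminus U|)\big\}.$$
For nonnegative parameters these functions are normalized, increasing and submodular, since sums and truncations preserve these properties. We will choose the parameters so that:

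1. $R_\tau(V_1)=\tau$ for all $\tau$, and $H(U)<\theta k(m-k)$.
2. For each fixed $Y$, the probability that some $R_\tau(Y)$ differs from its base value is at most $2(1-\theta^2)^{k/48}$.

These properties suffice. In the planted instance $\mathsf{ratioCut}(V_1)=1$. The move $X=V_1\setminus U$ has overlap $b/(b+k)=\alpha$, and
$$\mathsf{ratioCut}(X)<\frac{b(m-k)+\theta k(m-k)}{(m-k)(b+k)}=\alpha+\theta(1-\alpha).$$
Fix the algorithm's random choices and run it on the base instance. The values of its queries and of its output depend on the functions $R_\tau$ at no more than $2(Q+1)$ sets besides $V_1$. These sets do not depend on $U$. If none of those values changes, the run on the planted instance is identical, and its output has ratio cut $1$. So the success probability is at most $4(Q+1)(1-\theta^2)^{k/48}$, which proves the bound.

First suppose $\theta\le143/144$. Put $\Delta=\theta k/4$ and
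$$\beta_\tau=\tau k/m+\Delta,\qquad\beta'_\tau=\tau(1-k/m)+\Delta.$$
Then $R_\tau(V_1)=\tau$, and each summand of $H(U)$ is at most $\beta_\tau+\beta'_\tau-\tau=2\Delta$. Since $m\ge2k$, we get $H(U)<2\Delta m\le\theta k(m-k)$.

Suppose $|Y\cap U|$ is within $\Delta$ of $|Y|k/m$. Then each of $\beta_\tau+|Y\setminus U|$ and $\beta'_\tau+|Y\cap U|$ is at least a convex combination of $\tau$ and $|Y|$. As $\beta_\tau+\beta'_\tau\ge\tau$, it follows that $R_\tau(Y)=\min(\tau,|Y|)$ for every $\tau$. By Hoeffding's inequality for sampling without replacement [23], the supposition fails with probability at most
$$2e^{-2\Delta^2/k}=2e^{-\theta^2k/8}\le2(1-\theta^2)^{k/48}.$$
The last step uses $-\ln(1-s)\le6s$ for $0\le s\le143/144$.

Now suppose $\varepsilon=1-\theta<1/144$. By hypothesis $k\le\varepsilon m/2$. Put $\beta_\tau=k/2$ for $k\le\tau\le k+2\varepsilon m$, and set all other parameters to $m$. More than $2\varepsilon m$ levels are altered, and each has $\tau\le2.5\,\varepsilon m\le m-k$. At these levels $R_\tau(V_1)$ and $R_\tau(V_1\setminus U)$ remain $\tau$, while $R_\tau(U)$ drops from $k$ to $k/2$. Therefore
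$$H(U)<k(m-k)-\varepsilon km<\theta k(m-k).$$

A value $R_\tau(Y)$ can change only at an altered level, and only if $|Y\cap U|>k/2$ and $|Y\setminus U|<\tau$. This forces $|Y|\le3\varepsilon m$. For such $Y$, draw the elements of $U$ one at a time, and take a union bound over the subsets of draws that land in $Y$. This gives
$$\Pr[\,|Y\cap U|>k/2\,]\le2^k(3\varepsilon)^{k/2}=(12\varepsilon)^{k/2}\le\varepsilon^{k/4}\le(1-\theta^2)^{k/4}.$$
So both properties hold in this case too. □

*Proof of Proposition 7.* The division into two cases follows [10]. Tracking Gaussian maxima over growing balls follows the exposition of that result in [24].

If the mean distance is zero, take $\varphi=0$. Otherwise scale $d$ so that the mean distance is $1$. In both cases below, $\varphi_i=d(i,B)$ for a nonempty set $B$, so $\varphi$ is 1-Lipschitz.

First suppose some closed ball $B$ of radius $1/4$, centered in $N$, has $\mu(B)\ge1/10$. From $d(i,j)\le\varphi_i+\varphi_j+1/2$ we get $\mathbb E\varphi_i\ge1/4$. Hence
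$$\mathbb E|\varphi_i-\varphi_j|\ge2\mu(B)\,\mathbb E\varphi_i\ge1/20\ge1/\rho.$$

Otherwise, the set $C'=\{i\in C:d(i,o)>1/4\}$ has $\mu(C')>0.9$. Let $\nu$ be $\mu$ conditioned on $C'$. Two independent samples from $\nu$ are within distance $1/4$ with probability at most $1/9$.

Put $\eta=10^{-10}$, $\zeta=10^{-3}$ and $\Delta=\eta/L$. Draw a standard Gaussian vector $\gamma$, and let $\pi_i=\langle\gamma,v_i\rangle$. For $i\in C'$ and $s=0,\dots,L$, define
$$P_s(i)=\max\{\pi_j:j\in C',\ d(i,j)\le s\Delta\},\qquad Y_s(i)=P_s(i)-\pi_i\ge0.$$
Since $\eta<d(i,o)/2$, the variable $Y_s(i)$ is a maximum of at most $2k$ centered, jointly Gaussian variables, each of variance at most $\eta$. The Gaussian maximal inequality and the Gaussian Poincaré inequality [25] give
$$\mathbb EY_s(i)\le\sqrt{2\eta\ln2k}\le L\sqrt\eta,\qquad\operatorname{Var}Y_s(i)\le\eta.$$

Choose $s$ uniformly from $\{0,\dots,L-1\}$, independently of $\gamma$. Call a point $i$ *bad* if $P_{s+1}(i)-P_s(i)\ge\zeta$. By telescoping, this nonnegative increment has mean at most $\sqrt\eta$. So $i$ is bad with probability at most $\sqrt\eta/\zeta=0.01$.

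Call a pair $(i,j)$ *bad* if $d(i,j)>1/4$ and $|P_s(i)-P_s(j)|\le\zeta$. Fix $s$ and a pair with $d(i,j)>1/4$. By Chebyshev's inequality, $Y_s(i)$ and $Y_s(j)$ are both within $\zeta$ of their means, except with probability at most $2\eta/\zeta^2$. When they are, the pair can be bad only if $\pi_i-\pi_j$ lies in a fixed interval of length $6\zeta$. This Gaussian has variance above $1/4$, so its density is below $0.8$. The pair is therefore bad with probability at most $2\eta/\zeta^2+4.8\zeta<0.01$.

By Markov's inequality, with probability at least $1/2$, the $\nu$-mass of the bad points and the $\nu\times\nu$-mass of the bad pairs sum to at most $0.04$. Assume that this happens. Then the points whose value $P_s$ lies in any one closed interval of length $\zeta$ have $\nu$-mass at most $\sqrt{1/9+0.04}<0.4$.

Let $a$ be a $\nu$-median of $P_s$. Then $\nu(P_s\ge a)\ge0.5$ and $\nu(P_s<a-\zeta)\ge0.1$. Discarding the bad points gives $\nu(P_{s+1}<a)\ge0.06$.

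Take $B=\{j\in C':\pi_j\ge a\}$, which is nonempty. If $P_s(i)\ge a$, then $\varphi_i\le s\Delta$. If $P_{s+1}(j)<a$, then $\varphi_j>(s+1)\Delta$. Consequently,
$$\mathbb E_{i,j\sim\mu}|\varphi_i-\varphi_j|\ge2\cdot0.9^2\cdot0.5\cdot0.06\cdot\Delta>\frac{\Delta}{25}=\frac1\rho.$$
The required inequality can be checked directly, so we repeat the random choices until it holds. The expected number of trials is at most $2$. □
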